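# A Pointwise Distance Estimate and Lipschitz Adjoint Variables for State-variable Inequality Constraints under Facial Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a regularity condition on the faces of the velocity sets of a Lipschitz differential inclusion with compact convex values and finitely many state inequality constraints. Under this condition, a trajectory which starts in the constraint set and violates the constraints slightly can be made feasible, except on a short final interval. At each time the correction is bounded by a multiple of the violation at that time plus the integral of the earlier violation. No inward pointing velocity is needed. For control-affine systems it follows that every adjoint variable along a regular trajectory can be replaced by one with the same end values which is Lipschitz continuous on the open time interval. When the control set is a polytope, the condition involves finitely many linear programs, and it always holds if the time derivatives of the constraints do not depend on the state. For polytopes, its strict form is necessary and sufficient for an $L^p$ estimate, $p<\infty$, that is stable under small shifts of the constraints.

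**Key Words.** Optimal control, State constraint, Distance estimate, Regularity condition, Adjoint variable

## 1. Introduction

The multiplier of a state constraint is a measure, so the adjoint variable is in general only of bounded variation. Nagahisa [1] proved that this measure has a square integrable density inside the time interval under the following hypothesis: every violation of the linearized constraints can be removed by a variation of the state whose $L^2$ norm is at most proportional to that of the violation. No strong convexity is required, so time optimal problems are covered. However, the hypothesis is an existence statement in a function space, and in [1] it is verified only for one trajectory of the double integrator. In this paper we ask which systems admit corrections of this kind.

Two groups of earlier results bear on the question. The first concerns the adjoint variable. It is Lipschitz continuous under strong convexity in the control together with an independence condition on the constraints [2–4]. Without strong convexity, continuity and Hölder continuity are obtained under independence conditions in [5]. Problems which are linear in the control have been analysed for solutions with finitely many arcs [6,7]. For continuous linear programs with a constant matrix and data affine in time, interior impulses can be avoided [8].

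The second group concerns neighbouring feasible trajectories [9–12]. There an inward pointing condition is assumed, and the correction is estimated by the *maximum* of the violation. Such an estimate does not exclude jumps of the adjoint variable. In the $W^{1,1}$ norm a linear estimate can fail even for a constant velocity set and two affine constraints [12].

Let $d$ denote the violation of the constraints. Under our regularity condition we correct a slightly infeasible trajectory $x$ to a trajectory $y$, feasible up to a short final interval, such that

(1) $$|y(\tau)-x(\tau)|\le C\Big\{d(x(\tau))+\int_0^\tau d(x(\sigma))\,d\sigma\Big\}\quad\text{for every }\tau .$$

This gives a nonlinear counterpart of the hypothesis of [1] in all $L^p$ norms at once. As far as we know, no estimate of this type has been available. For a constant polytope of velocities and affine constraints, it holds with no qualification and without the integral, and is an analogue for trajectories of Hoffman's error bound [14]. For control-affine systems it yields bounded multiplier densities, with no assumption on the number of junctions and no Legendre condition.

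Delaying a trajectory to make it feasible is a standard device [9–11]. A list of unfinished actions, bounded by the current shortage, is used for matching queues in [15]. We delay only a part of the motion, and use the face in which the delayed part lies to decide when to release it. The link between integral penalties and multiplier densities is known; see [1,13].

Section 2 collects facts on convex sets. Section 3 formulates the problems. In section 4 we define regularity, prove (1), and show in what sense regularity is necessary. Section 5 treats the adjoint variables, and section 6 gives examples and states the limits of the results.

## 2. Preliminary Results

In this section we state three known facts and one consequence.

A *face* of a compact convex set $V\subset R^n$ is a non-empty convex subset $\Phi$ which contains every segment of $V$ whose relative interior meets $\Phi$. The set $V$ itself is a face.

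**(F1)** [16, §18] Faces are compact. Each $v\in V$ lies in the relative interior of exactly one face, called *the face of $v$*, and this face is contained in every face containing $v$. If $v$ is on the relative boundary of a face $\Phi$, the face of $v$ has smaller dimension than $\Phi$. An affine function whose minimum over a face is attained at $v$ is constant on the face of $v$.

**(F2)** [17, Ch. 2] Let $F$ be locally Lipschitz with non-empty compact convex values. Let $y_k$ be absolutely continuous functions on $[0,T]$, with values in a fixed compact subset of the domain of $F$, such that $\operatorname{ess\,sup}\operatorname{dist}(y_k',F(y_k))\to0$. Then a subsequence converges uniformly to a solution of $y'\in F(y)$.

**(F3)** [18] Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\varphi:X\times Y\to R$ is affine in each variable and continuous in the first, then $\max_X\inf_Y\varphi=\inf_Y\max_X\varphi$.

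**Lemma 1.** Let $\Gamma_j$ be finitely many affine functions on a polytope $U$. The following are equivalent.

(a) $\min_{v\in\Phi}\max_{j\in J}\Gamma_j(v)=0$ for some face $\Phi$ and some non-empty index set $J$.

(b) There are $v^*\in U$ and numbers $\alpha_j\ge0$ with sum 1 such that $\Gamma_j(v^*)=0$ whenever $\alpha_j>0$, and $\sum\alpha_j\Gamma_j$ vanishes on the face of $v^*$.

**Proof.** Assume (a), and let $v^*$ attain the minimum. By (F3) there are weights $\alpha_j$, zero outside $J$, with $\sum\alpha_j\Gamma_j\ge0$ on $\Phi$. Since $\Gamma_j(v^*)\le0$ for $j\in J$, every $\alpha_j\Gamma_j(v^*)$ vanishes, and (F1) gives (b). Conversely, take $J=\{j\mid\alpha_j>0\}$ and let $\Phi$ be the face of $v^*$. □

## 3. Formulation of the Problems

In this section we fix the systems and the notion of multiplier, and reduce the existence of a bounded density to one inequality.

Let $D\subset R^n$ be open, and let $h_1,\dots,h_s$ be of class $C^1$ on $D$. Gradients are row vectors. For a non-empty set $J$ of indices we write $|h_J(\xi)|=\max_{j\in J}|h_j(\xi)|$. We put

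$$d(\xi)=\max\{0,h_1(\xi),\dots,h_s(\xi)\},\qquad K=\{\xi\in D\mid d(\xi)=0\}.$$

The index $j$ is *active* at $\xi$ if $h_j(\xi)=0$. We consider the inclusion

(2) $$x'(\tau)\in F(x(\tau)),$$

where $F$ is locally Lipschitz on $D$ with non-empty compact convex values. We also consider the control system

(3) $$x'(\tau)=f(x(\tau),u(\tau))=f_0(x(\tau))+G(x(\tau))u(\tau),\qquad u(\tau)\in U,$$

where $f_0$ and $G$ are of class $C^1$ and $U\subset R^m$ is compact and convex. The rate of the $j$th constraint is $\Gamma_j(\xi,v)=\nabla h_j(\xi)f(\xi,v)$. Time-dependent $C^1$ data, and integral costs affine in $u$, are included by adding coordinates.

A solution $(x,u)$ of (3) with measurable $u$ is a *process*. A trajectory or process is *feasible* if $x$ stays in $K$. Given $T>0$ and $C^1$ functions $g_0,\dots,g_r$ of $(x(0),x(T))$, we consider the following problems.

(OCP) *Minimize $g_0$ over the feasible processes on $[0,T]$ with $g_k\le0$ for $1\le k\le q$ and $g_k=0$ for $q<k\le r$.*

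(TOCP) *Minimize $T$ under the same constraints.*

Let $(\hat x,\hat u)$ be a feasible process on $[0,T]$, and put $A=f_\xi(\hat x,\hat u)$. A *multiplier with end values* $(p_0,p_1)$ is a pair $(\psi,\mu)$ with the following properties. Each $\mu_j$ is a finite non-negative measure concentrated on $\{\tau\mid h_j(\hat x(\tau))=0\}$, and

(4) $$\psi(\tau)=p_0-\int_0^\tau\psi A\,d\sigma-\sum_j\int_{[0,\tau]}\nabla h_j(\hat x)\,d\mu_j,\qquad \psi(T)=p_1,$$

(5) $$\psi(\tau)f(\hat x(\tau),\hat u(\tau))=\min_{v\in U}\psi(\tau)f(\hat x(\tau),v)\quad\text{for almost all }\tau .$$

We call the multiplier *Lipschitz* if each $\mu_j$ has a bounded density $\lambda_j$ on $(0,T)$. Then $\psi$ is Lipschitz continuous on $(0,T)$, and

$$\psi'=-\psi A-\sum_j\lambda_j\nabla h_j(\hat x).$$

Atoms at $0$ and $T$ enter only the transversality conditions, as in [1, Theorem 1].

For every absolutely continuous $e$, integration by parts in (4) gives

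(6) $$p_1e(T)-p_0e(0)=\int_0^T\psi\,(e'-Ae)\,d\tau-\sum_j\int_{[0,T]}\nabla h_j(\hat x)e\,d\mu_j .$$

The *variation* determined by $\xi_0\in R^n$ and a control $u$ is the solution of

(7) $$\tilde x'=A\tilde x+f(\hat x,u)-f(\hat x,\hat u),\qquad\tilde x(0)=\xi_0 .$$

The variations form a convex set $Q$. For $\tilde x\in Q$ put

$$\nu(\tau)=\max\Big\{0,\ \max_j\big[h_j(\hat x(\tau))+\nabla h_j(\hat x(\tau))\tilde x(\tau)\big]\Big\},\qquad N(\tilde x)=\nu(0)+\nu(T)+\int_0^T\nu\,d\tau .$$

Let $x_\varepsilon$ be the trajectory with initial point $\hat x(0)+\varepsilon\xi_0$ and control $u_\varepsilon=\hat u+\varepsilon(u-\hat u)$. Since $h_j(\hat x)\le0$, we have, uniformly in $\tau$ as $\varepsilon\downarrow0$,

(8) $$x_\varepsilon=\hat x+\varepsilon\tilde x+o(\varepsilon),\qquad d(x_\varepsilon)\le\varepsilon\nu+o(\varepsilon).$$

**Lemma 2.** Suppose that, for some $\beta\ge0$,

(9) $$p_1\tilde x(T)-p_0\tilde x(0)+\beta N(\tilde x)\ge0\quad\text{for all }\tilde x\in Q.$$

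Then there is a Lipschitz multiplier with end values $(p_0,p_1)$ and $\sum_j\lambda_j\le\beta$.

**Proof.** Consider the vector measures consisting of an atom at $0$, an atom at $T$ and a density, each with non-negative components of sum at most $\beta$. They form a convex weak* compact subset $X$ of $R^s\times R^s\times L^\infty$. The left side of (9) is the maximum over $\mu\in X$ of

$$p_1\tilde x(T)-p_0\tilde x(0)+\sum_j\int\big[h_j(\hat x)+\nabla h_j(\hat x)\tilde x\big]d\mu_j .$$

By (F3), one $\mu\in X$ makes this non-negative for all $\tilde x\in Q$. Taking $\tilde x=0$ shows that $h_j(\hat x)=0$ almost everywhere for $\mu_j$.

Solve (4) backwards from $\psi(T)=p_1$, and let $p_0'$ be the resulting value in place of $p_0$. By (6),

$$(p_0'-p_0)\xi_0+\int_0^T\psi\,[f(\hat x,u)-f(\hat x,\hat u)]\,d\tau\ge0$$

for all $\xi_0$ and $u$. Hence $p_0'=p_0$, and (5) holds. □

## 4. Regularity and the Pointwise Estimate

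In this section we define regularity, prove the estimate (1), and examine the necessity of the hypothesis.

For a face $\Phi$ of $F(\xi)$ and a non-empty index set $J$, let

(10) $$\gamma(\xi;\Phi,J)=\min_{v\in\Phi}\max_{j\in J}\nabla h_j(\xi)v .$$

For the system (3), we let $\Phi$ run over the faces of $U$ and replace $\nabla h_j(\xi)v$ by $\Gamma_j(\xi,v)$.

**Definition 1.** (i) A point $\xi^*$ is *regular* if there are $c,L>0$ such that, for all $\xi$ near $\xi^*$ and all $\Phi$ and $J$,

(11) $$\text{either}\quad\gamma(\xi;\Phi,J)\ge c\quad\text{or}\quad\gamma(\xi;\Phi,J)\le L\,|h_J(\xi)| .$$

(ii) Let $U$ be a polytope and $\xi^*\in K$. A pair $(\Phi,J)$ is *critical* at $\xi^*$ if all indices in $J$ are active and $\gamma(\xi^*;\Phi,J)=0$. The point is *strictly regular* if no pair is critical.

Thus a face either can hold the constraints in $J$, up to an error which vanishes where they are all active, or fails to hold them at a definite rate. These notions differ from those with similar names in [1].

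**Lemma 3.** Let $U$ be a polytope. A point $\xi^*\in K$ is regular if and only if, for some $L$, every critical pair satisfies $\gamma\le L|h_J|$ near $\xi^*$. In particular it is regular in each of the following cases.

(i) It is strictly regular.

(ii) The rates $\Gamma_j(\xi,v)$ of the active constraints do not depend on $\xi$.

(iii) For each face $\Phi$ and each set $J$ of active indices, the matrix $(\Gamma_j(\xi,v))$, with $j\in J$ and $v$ a vertex of $\Phi$, has constant rank near $\xi^*$.

**Proof.** There are finitely many pairs, and each $\gamma$ is continuous in $\xi$. If $J$ contains an inactive index, the second alternative of (11) holds near $\xi^*$ for large $L$. If $\gamma(\xi^*;\Phi,J)\ne0$, one of the alternatives holds by continuity. For a critical pair the first alternative fails near $\xi^*$. This proves the first assertion and (i). Case (ii) is contained in (iii).

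For (iii), let $v^*$ attain the minimum for a critical pair $(\Phi,J)$. Write $v^*=\sum a_kv_k$ as a convex combination, with all $a_k>0$, of the vertices of its face $\Phi'$. Let $J'=\{j\in J\mid\Gamma_j(\xi^*,v^*)=0\}$. The vector $(a_k)$ lies in the kernel of the matrix belonging to $(\Phi',J')$, and this kernel depends continuously on $\xi$. After normalization we obtain $v(\xi)\in\Phi'$, tending to $v^*$ as $\xi\to\xi^*$, with $\Gamma_j(\xi,v(\xi))=0$ for $j\in J'$. The other rates with $j\in J$ remain negative. Hence $\gamma\le0$ near $\xi^*$. □

Case (iii) is modelled on the constant rank condition of nonlinear programming [19].

For a trajectory $x$, put

$$E(\tau)=d(x(\tau))+\int_0^\tau d(x(\sigma))\,d\sigma .$$

**Theorem 1.** Let $S\subset D$ be a compact set of regular points of (2), and let $T_0>0$. There are $\varepsilon_0,C>0$ with the following property. Let $x$ be a trajectory on $[0,T]$, $T\le T_0$, with $\operatorname{dist}(x(\tau),S)\le\varepsilon_0$ and $d(x(\tau))\le\varepsilon_0$ for all $\tau$. Then there are a trajectory $y$ on $[0,T]$ with $y(0)=x(0)$ and a time $T'\in[0,T]$ such that

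(12) $$|y(\tau)-x(\tau)|\le CE(\tau),\qquad\tau-T'\le CE(\tau)\qquad\text{for all }\tau\in[0,T],$$

(13) $$d(y(\tau))\le C\,d(x(0))\qquad\text{for all }\tau\in[0,T'].$$

In particular, $y$ is feasible on $[0,T']$ if $x(0)\in K$.

Some final interval must be excepted, since regularity allows boundary points at which all velocities point outward. By the second inequality in (12), any other continuation of $y$ after $T'$ satisfies (12) with a larger $C$. Hence $y$ can be taken feasible on all of $[0,T]$ whenever $x(0)\in K$ and a feasible continuation exists.

**Proof.** *Step 1. Constants.* Choose $r_0,c>0$ and $L\ge1$ so that the closed $r_0$-neighbourhood of $S$ lies in $D$ and, on this neighbourhood,

- (11) holds;
- the velocities and the gradients $\nabla h_j$ are bounded by $L$;
- $F$ and the $h_j$ have Lipschitz constant $L$.

Let $\omega$ be a modulus of continuity of the gradients there. Choose $\rho>0$ with $8L\rho\le r_0$ and $L\omega(L\rho)\le c/2$. The numbers $\varepsilon_0\le\rho$ and $C$ will depend only on $c,L,\rho,T_0$.

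*Step 2. Construction of a polygon.* Let $\delta=T/M\le\rho$, where $M$ is a large integer. At each stage we have read $x$ up to a time $\tau$, which is a multiple of $\delta$, and have constructed a polygon $y$ up to a time $t\le\tau$. Put

$$\theta=\tau-t,\qquad k=\lfloor t/\delta\rfloor,\qquad a=y(k\delta),\qquad J=\{j\mid h_j(a)\ge-L^2\delta\}.$$

We also keep a vector $z$, the motion which has been read but not yet performed, satisfying

(14) $$z\in\theta F(a).$$

Initially $\tau=t=0$, $y(0)=x(0)$ and $z=0$. If $\theta>0$, let $\Phi$ be the face of $z/\theta$ in $F(a)$. Call the stage *blocked* if $\theta=0$, or if $J\ne\varnothing$ and $\gamma(a;\Phi,J)\ge c$.

(A) At a blocked stage, stop if $\tau=T$. Otherwise let $v$ be the point of $F(a)$ nearest to $(x(\tau+\delta)-x(\tau))/\delta$, and replace $(\tau,z)$ by $(\tau+\delta,z+\delta v)$. Convexity preserves (14).

(B) At any other stage, (11) provides $v\in\Phi$ with

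$$\nabla h_j(a)v\le L|h_J(a)|\quad\text{for }j\in J.$$

If $J$ is empty, take any $v\in\Phi$. Let $\sigma$ be the largest number not exceeding $\min\{\theta,(k+1)\delta-t\}$ such that $z-\sigma v\in(\theta-\sigma)\Phi$. It is positive, because $z/\theta$ lies in the relative interior of $\Phi$. Prolong $y$ with velocity $v$ for time $\sigma$, and replace $(t,z)$ by $(t+\sigma,z-\sigma v)$. If $t$ has reached a multiple of $\delta$, then $a$ changes, and we replace $z$ by the nearest point of the new set $\theta F(a)$. We call this a *reset*.

By (F1), each move (B) ends with a reset, or makes $\theta=0$, or lowers the dimension of $\Phi$. There are at most $M$ moves (A) and at most $M$ resets. Hence the construction is finite.

*Step 3. The distance.* Put $\Delta=y(t)+z-x(\tau)$, which is initially zero. Suppose for the moment that $\theta\le\rho$ and $|\Delta|\le\rho$ at all stages so far. Then the points used at a stage lie within $4L\rho$ of $x(\tau)$, so the bounds of Step 1 apply. Let $\theta_i,\Delta_i$ be the values at the blocked stage with $\tau=i\delta$.

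If $\theta_i>0$, then $z/\theta_i\in\Phi$, so $\nabla h_j(a)z\ge c\theta_i$ for some $j\in J$. Therefore

$$h_j(a+z)\ge h_j(a)+c\theta_i-L\theta_i\,\omega(L\theta_i)\ge-L^2\delta+c\theta_i/2 .$$

On the other hand, $|a+z-x(i\delta)|\le|\Delta_i|+L\delta$. Thus in all cases

(15) $$\theta_i\le\frac2c\Big\{d(x(i\delta))+L|\Delta_i|+2L^2\delta\Big\}.$$

The vector $\Delta$ changes only in moves (A) and in resets. In the move (A) made at $\tau=l\delta$, we have $|x-a|\le|\Delta_l|+L\theta_l+2L\delta$ on $[l\delta,(l+1)\delta]$. Since $F(a)$ is convex and $F$ is Lipschitz, $\Delta$ changes by at most

$$L\delta\,(|\Delta_l|+L\theta_l+2L\delta).$$

In the reset at $t=k\delta$, the point $a$ moves by at most $L\delta$, so $\Delta$ changes by at most $L^2\delta\theta$. Here $\theta/\delta$ is the number of moves (A) already made whose index $l$ satisfies $l\ge k$. Charge $L^2\delta^2$ to each of these moves. The move with index $l$ is charged only by resets with $l\delta-\theta_l<k\delta\le l\delta$, and there are at most $\theta_l/\delta+1$ of them. Consequently, at every stage with $\tau=i\delta$,

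(16) $$|\Delta|\le\delta\sum_{l<i}\big(L|\Delta_l|+2L^2\theta_l+3L^2\delta\big).$$

Insert (15) in (16) and apply the discrete Gronwall inequality. Since $d(x(\cdot))$ has Lipschitz constant $L^2$, we obtain

(17) $$\theta_i+|\Delta_i|\le C_1\{E(i\delta)+\delta\},$$

where $C_1$ depends only on $c,L,T_0$. Up to the next blocked stage we have $\theta\le\theta_i+\delta$, and $\Delta$ is bounded by (16). As $E\le(1+T_0)\varepsilon_0$, induction on the stages shows that $\theta$ and $|\Delta|$ never exceed $\rho$, provided that $\varepsilon_0$ and $\delta$ are small.

The construction stops at $t=T_\delta:=T-\theta_M$. Continue $y$ to $[0,T]$ as an Euler polygon of (2). Then

$$|y(i\delta)-x(i\delta)|\le2L\theta_i+|\Delta_i|,\qquad i\delta-T_\delta\le\theta_i .$$

*Step 4. The constraints.* Let $t\le T_\delta$ lie in $[k\delta,(k+1)\delta]$, and let $a=y(k\delta)$. For $j\notin J$ we have $h_j(y(t))\le h_j(a)+L^2\delta<0$. For $j\in J$, the choice in (B) and the bound $|h_J(a)|\le d(a)+L^2\delta$ give

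$$h_j(y(t))\le(1+L\delta)\,d(a)+\delta\{L^3\delta+L\omega(L\delta)\}.$$

Hence, on $[0,T_\delta]$,

$$d(y(t))\le e^{LT}\big\{d(x(0))+T(L^3\delta+L\omega(L\delta))\big\}.$$

Finally, $\operatorname{dist}(y',F(y))\le L^2\delta$ almost everywhere. Let $M\to\infty$. By (F2), along a subsequence the polygons converge to a trajectory and $T_\delta\to T'$. The inequalities above give (12) and (13). □

**Corollary 1.1.** Let $F$ be a fixed polytope, and let the $h_j$ be arbitrary affine functions on $R^n$. Choose $c>0$ so that none of the finitely many numbers (10) lies in $(0,c)$. Then, for every $T$ and every trajectory $x$ with $x(0),x(T)\in K$, there is a feasible trajectory $y$ with

$$|y(\tau)-x(\tau)|\le\frac{\operatorname{diam}F}{c}\,d(x(\tau))\quad\text{for all }\tau\in[0,T].$$

In particular, $y$ has the same end points as $x$.

**Proof.** In (B) we can choose $v$ with $\nabla h_jv\le0$ for $j\in J$, so the polygon stays in $K$ up to $T_\delta$. Moreover $\Delta=0$ throughout. At a blocked stage with $\theta>0$, some $j\in J$ satisfies

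$$c\theta\le h_j(x(\tau))-h_j(y(t))\le d(x(\tau))+2L^2\delta,$$

and no smallness is needed. Also $x(\tau)-y(\tau)\in\theta(F-F)$. Let $\delta\to0$. Since $d(x(T))=0$, we have $T'=T$. □

**Corollary 1.2.** Let $S$ be a compact set of regular points of (3). Then Theorem 1 holds for processes $(x,u)$ and $(y,w)$, with the additional estimate

(18) $$|\zeta(\tau)|\le CE(\tau),\qquad\text{where }\zeta(\tau)=\int_0^\tau(w-u)\,d\sigma .$$

Consequently $\|y-x\|_p+\|\zeta\|_p\le2C(1+T_0)\|d(x)\|_p$ for every $p\in[1,\infty]$.

**Proof.** Add $\int_0^\tau u$ to the state. The velocity set becomes $\{(f(\xi,v),v)\mid v\in U\}$, whose faces correspond to those of $U$. Apply Theorem 1 to the product of $S$ with a large closed ball. □

We now turn to necessity. We say that the *stable $L^p$ estimate* holds at $\xi^*\in K$ if there are $\varepsilon_0,C>0$ with the following property. Let $b_j\in C^1(R)$ satisfy $|b_j|,|b_j'|\le\varepsilon_0$. Let $(x,u)$ be a process on $[0,T]$, $T\le1$, which stays within $\varepsilon_0$ of $\xi^*$ and whose violation

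$$d_b(\tau)=\max\Big\{0,\max_j\,[h_j(x(\tau))+b_j(\tau)]\Big\}$$

vanishes at $0$ and $T$. Then some process $(y,w)$ on $[0,T]$ with $y(0)=x(0)$ satisfies

(19) $$\|y-x\|_p+\|\zeta\|_p\le C\|d_b\|_p,\qquad h_j(y(\tau))+b_j(\tau)\le0\ \text{ for all }j\text{ and }0\le\tau\le T-C\|d_b\|_p .$$

**Theorem 2.** Let $U$ be a polytope and $\xi^*\in K$.

(i) If $\xi^*$ is strictly regular, the stable $L^p$ estimate holds for all $p\in[1,\infty]$. Conversely, if it holds for one $p<\infty$, then $\xi^*$ is strictly regular.

(ii) Suppose that the $h_j$ are of class $C^2$, and that the active ones are affine or have linearly independent gradients at $\xi^*$. Then $\xi^*$ is regular if and only if the conclusion of Corollary 1.2 holds, with $S=\{\xi^*\}$, for every system obtained by replacing $U$ by a face and keeping a subset of the constraints.

**Proof.** (i) Let $\xi^*$ be strictly regular, and add time to the state. Passing from $h_j$ to $h_j+b_j$ changes each $\gamma$ and each $|h_J|$ by at most $\varepsilon_0$, and increases $\omega$ by at most $2\varepsilon_0$. For small $\varepsilon_0$, therefore, the same $c,L,\rho$ serve for all $b$ in Step 1. Corollary 1.2 gives (19).

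Conversely, suppose that the estimate holds for some $p<\infty$ and that a critical pair exists. Take $v^*$ and $\alpha$ from Lemma 1, applied to the active rates at $\xi^*$, and put $J=\{j\mid\alpha_j>0\}$. Since $U$ is a polytope, some affine function $\kappa\ge0$ on $U$ vanishes exactly on the face of $v^*$. Comparing values at the vertices and scaling $\kappa$, we may assume that

$$\Big|\sum_j\alpha_j\Gamma_j(\xi^*,v)\Big|\le\kappa(v)\quad\text{on }U.$$

Let $x$ be the trajectory with constant control $v^*$ which passes through $\xi^*$ at $\tau^*=T/2$. For $j\in J$, the function $h_j(x(\cdot))$ and its derivative vanish at $\tau^*$. Fix a $C^1$ function $\chi\ge0$ with compact support, $\chi(0)=1$ and $|\chi'|\le\varepsilon_0/4$. On $[0,T]$ put

$$b_j(\tau)=-h_j(x(\tau))+\varepsilon\chi\Big(\frac{\tau-\tau^*}{\varepsilon}\Big)\quad(j\in J),\qquad b_j=-\varepsilon_0/2\quad(j\notin J).$$

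For a small fixed $T$ and all small $\varepsilon$, these functions extend to admissible shifts, and $\|d_b\|_p=O(\varepsilon^{1+1/p})$.

Let $(y,w)$ satisfy (19). Then $\|y-x\|_1+\|\zeta\|_1=o(\varepsilon)$. Since $\zeta$ has a fixed Lipschitz constant and $\|\zeta\|_p=O(\varepsilon^{1+1/p})$, we also have $\|\zeta\|_\infty=O(\varepsilon)$. In particular $y\to x$ uniformly. Integrating

$$y'-x'=f(y,w)-f(x,w)+G(x)\zeta',$$

with an integration by parts in the last term, we find

$$y(\tau^*)-\xi^*=G(\xi^*)\zeta(\tau^*)+o(\varepsilon).$$

The function $\int_0^\tau\kappa(w)$ is non-negative and non-decreasing. It is a linear function of $\zeta(\tau)$, so its $L^1$ norm is $o(\varepsilon)$. Hence its value at $\tau^*$ is $o(\varepsilon)$. It follows that

$$\sum_j\alpha_jh_j(y(\tau^*))=\int_0^{\tau^*}\sum_j\alpha_j\Gamma_j(\xi^*,w)\,d\tau+o(\varepsilon)=o(\varepsilon).$$

But (19) requires $h_j(y(\tau^*))\le-\varepsilon$ for $j\in J$. This is a contradiction.

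(ii) Regularity passes to faces and to subsets of the constraints, which proves one direction.

Suppose that $\xi^*$ is not regular. Each $\gamma$ is Lipschitz near $\xi^*$. For a set $J$ of active indices, the distance to $\{|h_J|=0\}$ is locally at most a multiple of $|h_J|$. By Lemma 3, there are therefore a critical pair $(\Phi,J)$ and points $\xi$ arbitrarily near $\xi^*$ with $|h_J(\xi)|=0$ and $\gamma=\gamma(\xi;\Phi,J)>0$.

Consider the system with control set $\Phi$ and constraints $J$. By (F3), a convex combination of these constraints initially increases along every trajectory from $\xi$. So (13) forces $T'=0$. The constant control attaining $\gamma$ gives $E(\tau)=\gamma\tau+o(\tau)$, and (12) yields $1\le C\gamma$. This is impossible as $\xi\to\xi^*$. □

## 5. Necessary Conditions for Optimal Solutions

In this section we obtain Lipschitz multipliers for the system (3), first from optimality and then from an arbitrary multiplier.

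The first result uses two conditions at the end points.

(E0) $\operatorname{dist}(\xi,K)\le C\,d(\xi)$ for some $C$ and all $\xi$ near $\hat x(0)$.

(E1) For some $\sigma>0$, every point of $K$ near $\hat x(T)$ is the initial point of a feasible process of duration $\sigma$.

Both hold if no constraint is active at the two end points.

**Theorem 3.** Let $(\hat x,\hat u)$ be optimal for (OCP) among the processes whose trajectories are uniformly near $\hat x$. Suppose that every point $\hat x(\tau)$ is regular and that (E0) and (E1) hold. Then there are numbers $\eta_0,\dots,\eta_r$, not all zero, and a Lipschitz multiplier with end values $(p_0,p_1)$, such that

$$\eta_k\ge0\quad(0\le k\le q),\qquad\eta_kg_k=0\quad(1\le k\le q),\qquad(-p_0,p_1)=\sum_{k=0}^r\eta_k\nabla g_k .$$

Here $g_k$ and $\nabla g_k$ are evaluated at $(\hat x(0),\hat x(T))$.

**Proof.** Let $(x,u)$ be a process with $x$ near $\hat x$. Move its initial point into $K$ by (E0), keeping the control. Then apply Corollary 1.2, and continue after $T'$ by (E1). This gives a feasible process $(y,w)$ on $[0,T]$ with

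(20) $$|y(\tau)-x(\tau)|+\Big|\int_0^\tau(w-u)\Big|\le C\{d(x(0))+E(\tau)\}.$$

We treat the end point constraints by the usual penalization. Let $\hat g_0$ be the cost of $(\hat x,\hat u)$. For $i=1,2,\dots$ put

$$\Psi_i=\Big\{\big((g_0-\hat g_0+1/i)^+\big)^2+\sum_{1\le k\le q}(g_k^+)^2+\sum_{k>q}g_k^2\Big\}^{1/2},$$

$$P=|x(0)-\hat x(0)|^2+\int_0^T\Big|\int_0^\tau(u-\hat u)\Big|^2d\tau .$$

The feasible processes in a small closed tube around $\hat x$ form a compact set for uniform convergence of $x$ and weak* convergence of $u$. Let $(x_i,u_i)$ minimize $\Psi_i+P$ on this set. The minimum is at most $1/i$, so $u_i\to\hat u$ weak* and $x_i\to\hat x$ uniformly.

Optimality of $\hat x$ implies that $\Psi_i>0$ at $x_i$. Hence $\Psi_i$ has there a gradient $\sum_k\eta^i_k\nabla g_k$ with $|\eta^i|=1$. Along a subsequence $\eta^i\to\eta$, and $\eta$ satisfies the stated sign and complementarity conditions.

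The functions $\Psi_i$ have a common local Lipschitz constant. By (20), there is therefore a number $\beta$, independent of $i$, such that for large $i$ the process $(x_i,u_i)$ minimizes

$$\Psi_i+P+\beta\Big\{d(x(0))+d(x(T))+\int_0^Td(x)\,d\tau\Big\}$$

among all processes with $x$ near $x_i$, feasible or not.

Fix $\xi_0$ and $u$. Let $\tilde x_i$ and $N_i$ be the corresponding variation and functional along $(x_i,u_i)$. Apply (8) along this process, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain

$$\sum_k\eta^i_k\nabla g_k(x_i(0),x_i(T))\,(\tilde x_i(0),\tilde x_i(T))+P_i'+\beta N_i(\tilde x_i)\ge0,$$

where the directional derivative $P_i'$ of $P$ tends to zero as $i\to\infty$. Since $f$ is affine in the control, $\tilde x_i$ converges uniformly to the variation (7). In the limit we obtain (9), and Lemma 2 completes the proof. □

**Corollary 3.1.** Let $(\hat x,\hat u)$ on $[0,T]$ solve (TOCP). Suppose that every $\hat x(\tau)$ is regular and that (E0) and (E1) hold. Then the conclusion of Theorem 3 holds with $g_0=0$, and in addition $\psi f(\hat x,\hat u)=-\eta_0$ almost everywhere.

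**Proof.** On the fixed interval $[0,T]$ consider $x'=a\,f(x,u)$ with $a\in[1/2,2]$, and minimize $\int_0^Ta$. This system is affine in the control $(a,au)$. The faces of its control set are the sets $\{(a,av)\mid a\in W,\ v\in\Phi\}$, where $W$ and $\Phi$ are faces of $[1/2,2]$ and $U$. So (11) holds with $c/2$ and $2L$. Apply Theorem 3. The minimum condition at the interior value $a=1$ gives the last assertion. □

The next theorem needs neither optimality nor conditions at the end points. Since it preserves the end values, it preserves the transversality conditions and normality.

**Theorem 4.** Let $(\hat x,\hat u)$ be a feasible process, and let $(\psi,\mu)$ be any multiplier with end values $(p_0,p_1)$.

(i) If every $\hat x(\tau)$ is regular, there is a Lipschitz multiplier with the same end values. Its densities are bounded by $Cm_0$, where

$$m_0=\sup|\psi|+\sum_j\mu_j([0,T]).$$

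The constant $C$ depends only on the data, a compact set of regular points containing the trajectory, and an upper bound for $T$.

(ii) If $U$ is a polytope, $0<\tau_0<T$ and $\hat x(\tau_0)$ is strictly regular, then $\psi$ itself is Lipschitz continuous near $\tau_0$, and the $\mu_j$ have bounded densities there.

**Proof.** (i) Fix a variation $\tilde x$. Apply Corollary 1.2 to $(x_\varepsilon,u_\varepsilon)$, obtaining $(y,w)$ and $T'$. By (8), (12) and (18), the function $e=y-\hat x$ is uniformly $O(\varepsilon)$, while $T'\to T$ and $w\to\hat u$ weak*. Moreover

(21) $$|y(T)-x_\varepsilon(T)|+\int_0^T|y-x_\varepsilon|\,d\tau\le C\varepsilon N(\tilde x)+o(\varepsilon).$$

We estimate the two terms on the right of (6). First,

$$e'-Ae=[f(\hat x,w)-f(\hat x,\hat u)]+[f_\xi(\hat x,w)-A]\,e+o(\varepsilon).$$

By (5), the first bracket contributes a non-negative amount. In the second term write $e=\varepsilon\tilde x+(y-x_\varepsilon)+o(\varepsilon)$. The part $\varepsilon\tilde x$ contributes $o(\varepsilon)$ by weak* convergence. By (21), the rest contributes at least $-Cm_0\varepsilon N(\tilde x)-o(\varepsilon)$.

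Secondly, since $h_j(\hat x)=0$ almost everywhere for $\mu_j$,

$$\int\nabla h_j(\hat x)e\,d\mu_j\le\int d(y)\,d\mu_j+o(\varepsilon).$$

On $[0,T']$ and at the point $T$, we have $d(y)\le C\varepsilon N(\tilde x)+o(\varepsilon)$ by (8), (13) and (21). On the open interval $(T',T)$ we have $d(y)=O(\varepsilon)$, and the $\mu_j$-measure of this interval tends to zero. Therefore (6) gives

$$p_1e(T)-p_0e(0)\ge-Cm_0\varepsilon N(\tilde x)-o(\varepsilon).$$

Now $e(0)=\varepsilon\tilde x(0)$, and $e(T)$ differs from $\varepsilon\tilde x(T)$ by at most $C\varepsilon N(\tilde x)+o(\varepsilon)$. Dividing by $\varepsilon$ and enlarging $C$, we obtain (9) with $\beta=Cm_0$. Lemma 2 proves (i).

(ii) We first show that no multiplier has an atom at a time $\tau\in(0,T)$ where $\xi=\hat x(\tau)$ is strictly regular. This is the classical junction argument (cf. [5,6]), applied to averages of the control.

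Suppose that $\alpha=\mu(\{\tau\})\ne0$. The one-sided limits of $\psi$ satisfy $\psi_--\psi_+=\sum\alpha_j\nabla h_j(\xi)$. Let $v_-$ and $v_+$ be limit points of the averages of $\hat u$ over shrinking intervals to the left and right of $\tau$. By (5), $v_\pm$ minimizes $\psi_\pm f(\xi,\cdot)$ on $U$. By feasibility,

$$\Gamma_j(\xi,v_+)\le0\le\Gamma_j(\xi,v_-)\quad\text{for active }j.$$

The numbers $\psi_-[f(\xi,v_+)-f(\xi,v_-)]$ and $\psi_+[f(\xi,v_-)-f(\xi,v_+)]$ are non-negative. Their sum is

$$\sum_j\alpha_j[\Gamma_j(\xi,v_+)-\Gamma_j(\xi,v_-)]\le0 .$$

So both vanish, and $\Gamma_j(\xi,v_-)=0$ whenever $\alpha_j>0$. Thus $v_-$ minimizes both functions $\psi_\pm f(\xi,\cdot)$. By (F1), their difference $\sum\alpha_j\Gamma_j(\xi,\cdot)$ vanishes on the face of $v_-$. Lemma 1 now gives a critical pair, which is a contradiction.

Strict regularity is an open condition in $K$, so it holds along $\hat x$ on a compact interval $I_0\subset(0,T)$ containing $\tau_0$ in its interior. Let $[\tau_1,\tau_2]\subset I_0$. By (i), we can replace the multiplier on $[\tau_1,\tau_2]$ by a Lipschitz one with end values $\psi(\tau_1)$ and $\psi(\tau_2)$. Its densities are bounded independently of $\tau_1,\tau_2$.

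The result is again a multiplier on $[0,T]$, so it has no atom at $\tau_1$ or $\tau_2$. Its adjoint equation therefore gives

$$|\psi(\tau_2)-\psi(\tau_1)|\le C'(\tau_2-\tau_1),$$

with $C'$ independent of the interval. Hence $\psi$ is Lipschitz on $I_0$, and $\sum_j\nabla h_j(\hat x)\,d\mu_j$ has a bounded density there.

Finally, let $J$ be the set of indices active at $\hat x(\tau_0)$. The other $\mu_j$ vanish near $\tau_0$, and we may assume that $J\ne\varnothing$. The control $v_+$ at $\tau_0$ shows that $\gamma(\hat x(\tau_0);U,J)\le0$, so this number is negative. Choose $v$ attaining it. Near $\tau_0$ the functions $\nabla h_j(\hat x(\tau))f(\hat x(\tau_0),v)$, $j\in J$, are bounded above by a negative constant. Since the $\mu_j$ are non-negative, each has a bounded density there. □

## 6. Examples and Concluding Remarks

In this section we illustrate the strictly regular, the regular and the irregular case.

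**Example 1.** The example of [1] is $x_1'=x_2$, $x_2'=u$, with $|u|\le1$ and $|x_2|\le1$. At most one constraint is active at a point, its rate is $\pm v$, and the corresponding numbers $\gamma$ are $\pm1$. So every point of $K$ is strictly regular. By Theorem 4(ii), every adjoint variable along every feasible process is locally Lipschitz on $(0,T)$.

**Example 2.** Consider a fluid network $x'=a+Bu$, with $u$ in a polytope and $x$ in a polyhedron. Add any $C^1$ integral cost which is affine in $u$; it may depend nonlinearly on time and state. The rates of the constraints do not depend on the state, so every point of $K$ is regular, however degenerate the constraints are. Theorem 4(i) thus applies to every multiplier.

In this class the replacement can really be needed. Take $x'=-u$, $0\le u\le1$, $x\ge0$, where no velocity points inward. Along $\hat x=\hat u=0$, every non-decreasing right-continuous function $\psi$ going from $-1$ to $0$ is an adjoint variable. Some of these functions jump and some are singular continuous. The affine one is a Lipschitz adjoint variable with the same end values.

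**Example 3.** On $[-1,1]$ let $x'=u\in R^2$, with $|u_1|+|u_2|\le1$ and $x_2\le\tau^2$. With free end points, minimize

$$2x_1(-1)-2x_1(1)-x_2(-1)-x_2(1).$$

The cost is at least $-4+\int|u_2|-2x_2(0)\ge-4$, so $\hat u=(1,0)$, $\hat x_2=0$ is optimal. The only contact is at $\tau=0$. There the constraint is of first order, and both inward and outward velocities are available.

Nevertheless, the transversality conditions force $\psi_2=\eta_0$ before the contact and $\psi_2=-\eta_0$ after it. A non-zero multiplier has $\eta_0>0$, so its adjoint variable jumps. Regularity fails at the contact, because the vertex $(1,0)$ has $\gamma=-2\tau$, which takes small positive values on the boundary. Thus an inward pointing condition cannot replace regularity.

We close with the limits of these results. Condition (11) fails for a position bound on the double integrator at a point of zero velocity. It also fails when the velocity set is a ball of dimension at least two whose interior is cut by the tangent plane of a constraint. Hence our theorems do not contain the results for strongly convex problems in [2–4]. Nor do they contain the theorems of [1], where the dynamics may be nonlinear in the control. For control-affine systems with a polytope of controls, Theorem 4(ii) applies with no further hypothesis: inside the time interval, an adjoint variable can fail to be locally Lipschitz only where one of the finitely many linear programs (10), formed with active constraints, has the value zero.

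## References

[1] Y. Nagahisa, *Necessary conditions for optimal solution of control problems with state-variable inequality constraints*, Yamaguchi University (2001).

[2] W.W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. 17 (1979), 321–338.

[3] G.N. Galbraith and R.B. Vinter, *Lipschitz continuity of optimal controls for state constrained problems*, SIAM J. Control Optim. 42 (2003), 1727–1744.

[4] A.V. Gorbacheva and D.Yu. Karamzin, *Lipschitz continuity of the measure Lagrange multiplier from the maximum principle for optimal control problems with state constraints of equality and inequality type*, Tambov Univ. Reports, Ser. Natural and Technical Sciences 22 (2017), 508–516.

[5] A.V. Arutyunov and D.Yu. Karamzin, *On some continuity properties of the measure Lagrange multiplier from the maximum principle for state constrained problems*, SIAM J. Control Optim. 53 (2015), 2514–2540.

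[6] H. Maurer, *On optimal control problems with bounded state variables and control appearing linearly*, SIAM J. Control Optim. 15 (1977), 345–362.

[7] M.S. Aronna, J.F. Bonnans and B.S. Goh, *Second order analysis of control-affine problems with scalar state constraint*, Math. Program. 160 (2016), 115–147.

[8] E. Shindin and G. Weiss, *Symmetric strong duality for a class of continuous linear programs with constant coefficients*, SIAM J. Optim. 24 (2014), 1102–1121.

[9] H.M. Soner, *Optimal control with state-space constraint* I, SIAM J. Control Optim. 24 (1986), 552–561.

[10] H. Frankowska and R.B. Vinter, *Existence of neighboring feasible trajectories: applications to dynamic programming for state-constrained optimal control problems*, J. Optim. Theory Appl. 104 (2000), 21–40.

[11] P. Bettiol, H. Frankowska and R.B. Vinter, *$L^\infty$ estimates on trajectories confined to a closed subset*, J. Differential Equations 252 (2012), 1912–1933.

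[12] P. Bettiol, A. Bressan and R.B. Vinter, *On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples*, SIAM J. Control Optim. 48 (2010), 4664–4679.

[13] M.V. Dolgopolik, *Exact penalty functions for optimal control problems* II: *Exact penalisation of terminal and pointwise state constraints*, arXiv:1909.09886.

[14] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[15] M. Nazari and A.L. Stolyar, *Reward maximization in general dynamic matching systems*, Queueing Systems 91 (2019), 143–170.

[16] R.T. Rockafellar, *Convex analysis*, (Princeton Univ. Press, Princeton, 1970).

[17] R.B. Vinter, *Optimal control*, (Birkhäuser, Boston, 2000).

[18] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 42–47.

[19] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Programming Study 21 (1984), 110–126.
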